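# Understanding what importance weights select under dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Ye and Ruan (2021) show that importance weights do not affect the limiting margin of a weakly regularized homogeneous network, and they suggest that dropout may leave this conclusion intact. We ask what the weights select when the last hidden layer is trained with dropout, for any depth and any number $K$ of classes. The infimum of the weighted risk turns out to be exactly the value of a voting problem in which every hidden unit ranks the classes. For $K\ge3$, the parameter norm then grows polynomially in the inverse regularization strength. For all weights, all but a bounded number of units form two camps with opposite rankings. For moderate weights and large even width we solve the voting problem exactly. The network fits the training data, but its normalized margin tends to zero. For two-layer networks we also find the limiting decision regions: almost everywhere, only the two heaviest classes and the one or two lightest classes are predicted. In particular, a slight increase in the weight of a class can erase its decision region.

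## 1 Introduction

Importance weighting is meant to tell a model which samples matter most. Byrd & Lipton (2019) observed that its effect fades when an over-parameterized network is trained for a long time. In their experiments, weight decay restored part of the effect and dropout did not. Xu et al. (2021) explained the fading through the max-margin bias of exponential-tailed losses (Soudry et al., 2018; Wei et al., 2019; Lyu & Li, 2020): as the regularization vanishes, the normalized margin tends to its maximum for every choice of weights. They also remarked that dropout allows the parameter norm to diverge, so that it might not disturb their results.

Later work extended the insensitivity to weights that vary during training (Zhai et al., 2023). The known remedies modify the loss, through polynomial tails (Wang et al., 2022) or group-dependent temperatures (Lu et al., 2022). In the multi-class setting, a large imbalance with fixed weight decay can merge the minority classes (Fang et al., 2021), while vanishing regularization again leads to a max-margin solution (Thrampoulidis et al., 2022). These results do not involve dropout.

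The theory of dropout (Srivastava et al., 2014) has developed separately. Helmbold & Long (2015; 2017) study minimizers of the mask-averaged risk, for linear binary classification and for deep networks with square loss. We adopt their viewpoint. Dropout is known to equalize the units of shallow linear networks (Mianjy et al., 2018) and to encourage units to condense (Zhang & Xu, 2022). Its training dynamics have been analyzed in the kernel regime (Mianjy & Arora, 2020) and the mean-field regime (Chizat et al., 2025). To our knowledge, the weak-regularization limit of multi-class dropout has not been characterized, with or without weights.

We make three contributions.

- We give an exact combinatorial formula for the infimum of the weighted dropout risk. Along the regularization path, we determine the orders of the norm, the output weights and the margins.
- We show that the optimal hidden units split into two opposite camps for all weights. For moderate weights and large even width, we identify the camps exactly.
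- In that range we derive the limiting classifier. It is not a max-margin classifier, and it depends on the order of the class weights however close they are.

Section 2 gives the setup, and Sections 3 and 4 state the results. Section 5 discusses the binary case and the role of the width. The proofs of the main results are in the appendix.

## 2 Preliminaries

The training data are $\{w_i,\mathbf x_i,y_i\}_{i=1}^n$, with weights $w_i>0$ and labels $y_i\in[K]$, where $K\ge2$ and every class occurs. The *class weights* are $W_c=\sum_{i:y_i=c}w_i$, with extremes $W_{\min}$ and $W_{\max}$. The logits are

$$f(\theta,\mathbf x)=\sum_{j=1}^m \mathbf a_j\,h_j(\mathbf x)\in\mathbb R^K,\qquad h_j(\mathbf x)=\sigma\big(\mathbf b_j^\top\phi(\vartheta,\mathbf x)\big).$$

Here $\sigma$ is the ReLU, $\phi$ represents the lower layers, and $\theta$ collects $\vartheta$ and all $\mathbf a_j,\mathbf b_j$. We assume two conditions throughout.

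- **C1.** Either $\alpha=2$ and $\phi(\mathbf x)=\mathbf x$, or $\alpha>2$ and $\phi$ is continuous and positively $(\alpha-2)$-homogeneous in $\vartheta$. Thus $f$ is $\alpha$-homogeneous.
- **C2.** There exist $\vartheta_0$ and vectors $\mathbf e_1,\dots,\mathbf e_K$ with $\mathbf e_c^\top\phi(\vartheta_0,\mathbf x_i)=\mathbf 1[y_i=c]$ for all $i,c$.

Condition C2 expresses over-parameterization. It holds for two-layer networks on linearly independent inputs. It also holds for deeper bias-free ReLU networks whose lower layers have width at least $n$, on pairwise linearly independent inputs (Appendix A.1).

**The weighted dropout risk.** Each of the $m$ units is dropped independently with probability $p\in(0,1)$. Let $q=1-p$, and let $R$ be the random set of kept units. Unit $j$ contributes

$$z_{ijc}=h_j(\mathbf x_i)\,(a_{j,y_i}-a_{jc})$$

to the margin of sample $i$ against class $c$. With the cross-entropy loss, the risk is

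$$L(\theta;\mathbf w)=\sum_{i=1}^n w_i\;\mathbb E_R\log\Big(1+\sum_{c\ne y_i}\exp\Big(-\sum_{j\in R}z_{ijc}\Big)\Big).$$

For a fixed $r>0$, let $\theta_\lambda$ be any global minimizer of $L(\theta;\mathbf w)+\lambda\|\theta\|^r$. Weak regularization means $\lambda\to0$. By homogeneity, the customary factor $1/q$ on the kept units only rescales $\theta$ and $\lambda$, so we omit it. The constants in $\lesssim$ and $\asymp$ may depend on the data, weights, architecture, $p$ and $r$, but not on $\lambda$ or on the accuracy $\delta$ used below.

**The situation without dropout.** The normalized margin is

$$\tilde\gamma(\theta)=\min_{i,\;c\ne y_i}\frac{f_{y_i}(\theta,\mathbf x_i)-f_c(\theta,\mathbf x_i)}{\|\theta\|^\alpha},$$

and $\gamma^*$ denotes its maximum. If $p=0$ and $\gamma^*>0$, then $\tilde\gamma(\theta_\lambda)\to\gamma^*$ for all weights (Wei et al., 2019; Xu et al., 2021; see Appendix A.1). Every class therefore keeps a fixed neighborhood of its training points. For $p>0$ we ask three questions.

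- **Q1.** Which problem do the minimizers solve as $\lambda\to0$?
- **Q2.** How do the weights enter its solution?
- **Q3.** Do the weights change the limiting predictions?

## 3 Importance weighting for the dropout risk

The output weights of a hidden unit sort the classes, so we can view the unit as a voter. A *ranking* is a bijection $\pi:[K]\to[K]$ that gives each class a position, with position $1$ at the top. A *profile* $P=(\pi_1,\dots,\pi_m)$ assigns a ranking to each unit, and $c\succ_j c'$ means $\pi_j(c)<\pi_j(c')$. We say that $\theta$ *follows* $P$ if $a_{jc}\ge a_{jc'}$ whenever $c\succ_jc'$. Every $\theta$ follows at least one profile.

A rival $c'$ *survives* against $c$ if every kept unit ranks $c'$ above $c$. Define

$$S_c(R)=\{c'\neq c:\ c'\succ_j c\ \text{ for all } j\in R\},\qquad B(P)=\sum_{c=1}^KW_c\;\mathbb E_R\log\big(1+|S_c(R)|\big).$$

A profile is *optimal* if it attains $B^*=\min_PB(P)$. For $\delta\in(0,1)$, put

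$$\Lambda=\log(1/\delta),\qquad \varepsilon=\delta/\Lambda,\qquad T(\delta)=\Lambda\,\varepsilon^{-(K-2)}.\tag{1}$$

**Proposition 1.** *The infimum of $L(\cdot;\mathbf w)$ equals $B^*$ and is not attained. For all small $\delta$, every $\theta$ with $L(\theta;\mathbf w)\le B^*+\delta$ follows exactly one profile, and that profile is optimal. Moreover,*

$$\min\big\{\|\theta\|^\alpha:\ L(\theta;\mathbf w)\le B^*+\delta\big\}\asymp T(\delta)=\frac{\log^{K-1}(1/\delta)}{\delta^{K-2}}.$$

The proof is in Appendix A.2. The power of $\delta$ first appears with three classes. A unit should help its second class against the third without harming it against the first. It can do so only by firing very weakly on the second class, and by making its second gap in output weights much larger than its first. Each further class requires one more scale. The regularization path has exactly these scales.

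**Theorem 1.** *Let $\delta=\delta(\lambda)$ be the unique solution in $(0,1)$ of $\delta=\lambda T(\delta)^{r/\alpha}$, with $\Lambda$ and $\varepsilon$ as in (1). For all small $\lambda$, the minimizer $\theta_\lambda$ follows a unique profile, which is optimal, and the following hold.*

- ***(Norm)*** *We have $\|\theta_\lambda\|^\alpha\asymp T(\delta)$. Hence $\|\theta_\lambda\|=\lambda^{-\frac{K-2}{\alpha+(K-2)r}+o(1)}$.*
- ***(Units)*** *Let $1\le k\le K-1$, and let $g_{jk}$ be the gap between the $k$-th and $(k+1)$-th largest entries of $\mathbf a_j$. Then*

$$g_{jk}\asymp\|\theta_\lambda\|\,\varepsilon^{K-1-k},\qquad h_j(\mathbf x_i)\asymp\|\theta_\lambda\|^{\alpha-1}\varepsilon^{k-1}\quad\text{whenever }\pi_j(y_i)=k.$$

- ***(Margins)*** *If $D=\max_j\big(\pi_j(c)-\pi_j(y_i)\big)\geq1$, then*

$$f_{y_i}(\theta_\lambda,\mathbf x_i)-f_c(\theta_\lambda,\mathbf x_i)\asymp\Lambda\,\varepsilon^{1-D}.$$

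For a two-layer network with ordinary weight decay ($\alpha=r=2$), we have $\varepsilon=\lambda^{1/(K-1)}$ and $\Lambda\asymp\log(1/\lambda)$.

This answers Q1. The norm diverges, as Xu et al. expected. However, the minimizers must first minimize $B$, which depends on the weights and not on the geometry of the inputs. The norm can only choose among optimal profiles.

## 4 Importance weighting for the limiting classifier

### 4.1 The hidden units split into two opposite camps

Let $P_s(\pi)$ denote a profile made of $s$ copies of $\pi$ and $s$ copies of its reverse. We ignore the order of the units.

**Theorem 2.** *Suppose $W_{\max}/W_{\min}\le M$.*

- ***(All weights)*** *There is a constant $C=C(K,p,M)$ such that, at every width, every optimal profile consists of some $P_s(\pi)$ and at most $C$ other units.*
- ***(Moderate weights)*** *If $M<1/p$, there is $m_0=m_0(K,p,M)$ such that the following holds for every even $m\ge m_0$. The optimal profiles are exactly the profiles $P_{m/2}(\pi)$ for which $\pi$ minimizes*

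$$\sum_{c=1}^KW_c\log\big[\pi(c)\,(K+1-\pi(c))\big].\tag{2}$$

*A ranking minimizes (2) if and only if, whenever $W_c>W_{c'}$, class $c$ is at least as close to an end of the ranking as class $c'$.*

We prove the theorem in Appendix A.3, which gives $m_0=O(K^3\log K)$ for fixed $p$ and $M$. At the standard rate $p=1/2$, the second part covers all class weights that differ by less than a factor of two.

One might expect dropout to favor a diverse population of units. The concavity of the logarithm works against this, because it is cheaper for many rivals to survive on the same rare mask than on different masks. The network therefore places all classes on one axis and reads that axis from both ends. This answers Q2: moderate weights put the heaviest classes at the ends and the lightest in the middle.

### 4.2 The weights decide which classes are predicted

Now let $K\ge3$, and suppose the classes are labeled so that

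$$W_1>W_2>\dots>W_K>p\,W_1.\tag{3}$$

Let $\mathcal M=\{K\}$ for odd $K$, and $\mathcal M=\{K-1,K\}$ for even $K$. These are the classes in the middle of the axis.

For two-layer networks, let $\mathbf v_1$ be the vector of least norm satisfying

$$\mathbf v^\top\mathbf x_i\ge1\ \ (y_i=1),\qquad \mathbf v^\top\mathbf x_i\le0\ \ (y_i=2),\qquad \mathbf v^\top\mathbf x_i=0\ \ (y_i\ge3).\tag{4}$$

Define $\mathbf v_2$ in the same way with classes $1$ and $2$ exchanged.

**Theorem 3.** *Assume (3), and let $m\ge m_0(K,p,W_1/W_K)$ be even.*

- ***(Margin)*** *For all small $\lambda$, the network classifies the training data correctly, but $\tilde\gamma(\theta_\lambda)\asymp\varepsilon^{K-2}$. Thus $\tilde\gamma(\theta_\lambda)\to0$, although $\gamma^*>0$.*
- ***(Any depth)*** *Suppose $\theta_\lambda/\|\theta_\lambda\|\to\bar\theta$ along a sequence $\lambda\to0$. Let $\mathbf x$ satisfy $\bar{\mathbf b}_j^\top\phi(\bar\vartheta,\mathbf x)\ne0$ for all $j$. Then eventually either $f(\theta_\lambda,\mathbf x)=0$, or every largest logit belongs to a class in $\{1,2\}\cup\mathcal M$.*
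- ***(Two layers)*** *Let $\alpha=2$, and let the inputs be linearly independent. Then $\mathbf v_1$ and $\mathbf v_2$ are linearly independent. For every $\mathbf x$ orthogonal to neither of them, the prediction for all small $\lambda$ is as follows.*

| $\mathbf v_1^\top\mathbf x$ | $\mathbf v_2^\top\mathbf x$ | Prediction |
|:-:|:-:|:--|
| $+$ | $-$ | class $1$ |
| $-$ | $+$ | class $2$ |
| $+$ | $+$ | a class in $\mathcal M$ |
| $-$ | $-$ | all logits are zero |

The first part shows that the max-margin conclusion of Xu et al. (2021, Proposition 3) does not extend to multi-class dropout. The other two parts answer Q3. In the two-layer case, at most four classes keep a decision region, however many classes there are. Class weights arbitrarily close to uniform can select any such set of classes, at every large even width.

The dependence on a weight is not monotone. Take $K=5$. Class $5$ owns the open cone where $\mathbf v_1^\top\mathbf x>0$ and $\mathbf v_2^\top\mathbf x>0$. If $W_5$ is raised just above $W_4$, this entire cone passes to class $4$, and class $5$ is predicted almost nowhere in the limit.

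## 5 Extension

**What happens with two classes?** Suppose $N$ units rank class $1$ first. Then

$$\frac{B}{\log 2}=W_1p^N+W_2p^{m-N}=2\sqrt{W_1W_2}\;p^{m/2}\cosh\Big(\tfrac12\log\tfrac{W_1}{W_2}-\tfrac{2N-m}{2}\log\tfrac1p\Big).$$

The optimal majority $2N-m$ is therefore an element of $\{-m,-m+2,\dots,m\}$ closest to $\log(W_1/W_2)/\log(1/p)$. Bounded weights move only a bounded number of units, and $\|\theta_\lambda\|^\alpha$ grows logarithmically. The formula also shows that the threshold $1/p$ in Theorem 2 is sharp for $K=2$.

**The role of the width.** Our results fix $m$ and let $\lambda\to0$. If we instead fix $\lambda$ and let $m\to\infty$, the effect of dropout disappears.

To see this, let $L^0$ be the dropout-free risk of the logits $qf$. Jensen's inequality gives $L\ge L^0$. Now split every unit of a given network into $t$ copies $(\mathbf a_j/\sqrt t,\mathbf b_j/\sqrt t)$. This preserves $f$ and $\|\theta\|$, and $L\to L^0$ as $t\to\infty$ by the law of large numbers. Hence the dropout minimizers become near-minimizers of the dropout-free objective as $m\to\infty$.

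Since $B^*$ has order $p^{m/2}$, we expect our regime to begin only when $\lambda$ is exponentially small in the width. There is thus no conflict with the experiments of Byrd & Lipton (2019).

## 6 Discussion

Under dropout, importance weights persist in the weak-regularization limit, where they determine how the hidden units rank the classes. Our results concern global minimizers and near-minimizers of the mask-averaged risk of bias-free networks. We do not prove that gradient descent reaches them. Three questions remain: 1) Which profiles does gradient descent select? 2) What are the exceptional units in Theorem 2 for odd widths or widely spread weights? 3) What changes when the output layer has biases, or when dropout acts on several layers?

## References

J. Byrd and Z. C. Lipton. What is the effect of importance weighting in deep learning? *ICML*, 2019.

L. Chizat, P. Marion, and Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.

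C. Fang, H. He, Q. Long, and W. J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS*, 2021.

D. P. Helmbold and P. M. Long. On the inductive bias of dropout. *JMLR*, 2015.

D. P. Helmbold and P. M. Long. Surprising properties of dropout in deep networks. *COLT*, 2017.

Y. Lu, W. Ji, Z. Izzo, and L. Ying. Importance tempering: Group robustness for overparameterized models. arXiv:2209.08745, 2022.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

P. Mianjy and R. Arora. On convergence and generalization of dropout training. *NeurIPS*, 2020.

P. Mianjy, R. Arora, and R. Vidal. On the implicit bias of dropout. *ICML*, 2018.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

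N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, and R. Salakhutdinov. Dropout: A simple way to prevent neural networks from overfitting. *JMLR*, 2014.

C. Thrampoulidis, G. R. Kini, V. Vakilian, and T. Behnia. Imbalance trouble: Revisiting neural-collapse geometry. *NeurIPS*, 2022.

K. A. Wang, N. S. Chatterji, S. Haque, and T. Hashimoto. Is importance weighting incompatible with interpolating classifiers? *ICLR*, 2022.

C. Wei, J. D. Lee, Q. Liu, and T. Ma. Regularization matters: Generalization and optimization of neural nets v.s. their induced kernel. *NeurIPS*, 2019.

D. Xu, Y. Ye, and C. Ruan. Understanding the role of importance weighting for deep learning. *ICLR*, 2021.

R. Zhai, C. Dan, Z. Kolter, and P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.

Z. Zhang and Z.-Q. J. Xu. Implicit regularization of dropout. arXiv:2207.05952, 2022.

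## A Appendix

We write $L(\theta)$ for $L(\theta;\mathbf w)$.

### A.1 Supplementary material for Section 2

**Condition C2.** It suffices that the vectors $\phi(\vartheta_0,\mathbf x_i)$ be linearly independent. For pairwise linearly independent inputs, the functions $\mathbf b\mapsto\sigma(\mathbf b^\top\mathbf x_i)$ have their kinks on distinct hyperplanes, so they are linearly independent. Hence some $n$ first-layer units produce linearly independent feature vectors. These features are nonnegative, so further ReLU layers can copy them.

**The limit without dropout.** This is the argument of Wei et al. (2019). Let $\theta^*$ be a unit max-margin parameter, and let $\rho=\|\theta_\lambda\|$. The optimal objective tends to zero, so $\rho\to\infty$. The inequality $L(\theta_\lambda)\le L(\rho\theta^*)$ gives

$$(\min_iw_i)\log\big(1+e^{-\rho^\alpha\tilde\gamma(\theta_\lambda)}\big)\le K\Big(\sum_iw_i\Big)e^{-\rho^\alpha\gamma^*},$$

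and therefore $\tilde\gamma(\theta_\lambda)\to\gamma^*$.

### A.2 Supplementary material for Section 3

Suppose $\theta$ follows $P$. Activations are nonnegative, so $z_{ijc}\ge0$ when $y_i\succ_jc$, and $z_{ijc}\le0$ when $c\succ_jy_i$. Define the *defect*

$$\Delta=\sum_{i,j}\Delta_{ij},\qquad \Delta_{ij}=\sum_{c:\;y_i\succ_jc}e^{-z_{ijc}}+\sum_{c:\;c\succ_jy_i}|z_{ijc}|.$$

It is always positive.

**Lemma A.1.** *If $\theta$ follows $P$, then*

$$(\min_iw_i)\,q\,p^{m-1}\log(1+\Delta/K)\ \le\ L(\theta)-B(P)\ \le\ 2\Delta\sum_iw_i.$$

*Proof.* Fix $i$ and $R$. Write $S=S_{y_i}(R)$ and $Z_c=\sum_{j\in R}z_{ijc}$. The loss of sample $i$ on this mask, minus $\log(1+|S|)$, equals

$$\log\Big(1+\frac{X}{1+|S|}\Big),\qquad X=\sum_{c\in S}(e^{-Z_c}-1)+\sum_{c\notin S\cup\{y_i\}}e^{-Z_c}.$$

Since $Z_c\le0$ for $c\in S$, we have $X\ge0$. The mask $R=\{j\}$ has probability $qp^{m-1}$, and on it $X\ge\Delta_{ij}$. The lower bound now follows from $\sum_{i,j}\log(1+\Delta_{ij}/K)\ge\log(1+\Delta/K)$.

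For the upper bound, the negative terms of any $Z_c$ have total size at most $\Delta$. Thus $e^{-Z_c}\le e^\Delta$ for $c\in S$. For any other $c\neq y_i$, some $j\in R$ has $y_i\succ_jc$, and then $e^{-Z_c}\le e^\Delta e^{-z_{ijc}}$. Consequently,

$$1+\sum_{c\ne y_i}e^{-Z_c}\le e^\Delta(1+|S|+\Delta)\le e^{2\Delta}(1+|S|).\qquad\square$$

**Lemma A.2.** *Let $\delta$ be small, and let $P$ be any profile.*

*(a) Suppose $\theta$ follows $P$ and $\Delta\le\delta$. If $\pi_j(y_i)=k$, then*

$$h_j(\mathbf x_i)\,g_{jk}\ge\Lambda\quad(k\le K-1),\qquad h_j(\mathbf x_i)\,g_{j,k-1}\le\delta\quad(k\ge2).\tag{A.1}$$

*All gaps are positive, $g_{jk}/g_{j,k-1}\ge1/\varepsilon$ for $2\le k\le K-1$, and $\|\theta\|^\alpha\gtrsim T(\delta)$.*

*(b) Some $\theta$ following $P$ has $\Delta\lesssim\delta$ and $\|\theta\|^\alpha\lesssim T(\delta)$.*

*Proof.* (a) The inequalities (A.1) come from the terms of $\Delta_{ij}$ for the classes in positions $k+1$ and $k-1$. Every position is occupied by the class of some sample, so all gaps are positive. Dividing the two inequalities gives the bound on the ratios. For a sample $i$ in the top class of unit $j$,

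$$h_j(\mathbf x_i)\,g_{j,K-1}=h_j(\mathbf x_i)\,g_{j1}\prod_{k=2}^{K-1}\frac{g_{jk}}{g_{j,k-1}}\ \ge\ \Lambda\varepsilon^{-(K-2)}.\tag{A.2}$$

By C1, $h_j(\mathbf x_i)\lesssim\|\theta\|^{\alpha-1}$. Also $g_{j,K-1}\le2\|\theta\|$. This proves the norm bound.

(b) Take $\vartheta=\vartheta_0$ and

$$\mathbf b_j=\sum_{c:\;\pi_j(c)\le K-1}\varepsilon^{\pi_j(c)-1}\mathbf e_c,\qquad a_{jc}=\sum_{k=\pi_j(c)}^{K-1}\varepsilon^{K-1-k}.$$

These parameters are bounded for $\varepsilon\le1$. Multiply all of them by $T(\delta)^{1/\alpha}$, which multiplies every $z_{ijc}$ by $T(\delta)$.

Consider a sample whose class has position $k\le K-1$ in unit $j$. Against a lower class,

$$z_{ijc}\ge T(\delta)\,\varepsilon^{k-1}\varepsilon^{K-1-k}=\Lambda.$$

Against a higher class,

$$|z_{ijc}|\le K\,T(\delta)\,\varepsilon^{k-1}\varepsilon^{K-k}=K\delta.$$

A sample whose class has position $K$ has zero activation. Hence $\Delta\lesssim\delta$. $\square$

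#### A.2.1 Proof for Proposition 1

Lemma A.1 gives $L(\theta)>B^*$ for every $\theta$. Note that $T(C\delta)\asymp T(\delta)$ for every fixed $C>0$.

Apply Lemma A.2(b) to an optimal profile, with a small constant multiple of $\delta$ in place of $\delta$. By Lemma A.1, we obtain $L(\theta)\le B^*+\delta$ with $\|\theta\|^\alpha\lesssim T(\delta)$. In particular, the infimum is $B^*$.

Conversely, suppose that $L(\theta)\le B^*+\delta$ and that $\theta$ follows $P$. Then $B(P)\le B^*+\delta$. There are finitely many profiles, so $P$ is optimal when $\delta$ is small. Lemma A.1 then gives $\Delta\lesssim\delta$. By Lemma A.2(a), $\|\theta\|^\alpha\gtrsim T(\delta)$. The same lemma shows that all gaps are positive, so $P$ is unique. $\square$

#### A.2.2 Proof for Theorem 1

The function $T$ decreases from $\infty$ to $0$ on $(0,1)$. So $\delta(\lambda)$ is well defined and tends to zero. Taking logarithms in its defining equation gives $\delta=\lambda^{\alpha/(\alpha+(K-2)r)+o(1)}$.

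By Proposition 1, the optimal regularized objective is at most

$$B^*+\delta+O\big(\lambda T(\delta)^{r/\alpha}\big)=B^*+O(\delta).$$

Since $L\ge B^*$, it follows that $L(\theta_\lambda)-B^*\lesssim\delta$ and $\|\theta_\lambda\|^\alpha\lesssim T(\delta)$. Proposition 1 gives the claim about the profile and the matching lower bound on the norm. Together with Lemma A.1, we obtain

$$\Delta\lesssim\delta,\qquad\|\theta_\lambda\|^\alpha\asymp T(\delta),\qquad\lambda\|\theta_\lambda\|^r\asymp\delta.\tag{A.3}$$

Now consider the product in (A.2), for any sample $i$ in the top class of unit $j$. Its first factor $h_j(\mathbf x_i)g_{j1}$ is $\gtrsim\Lambda$, and each ratio is $\gtrsim1/\varepsilon$. The whole product is $\lesssim\|\theta_\lambda\|^\alpha\asymp\Lambda\varepsilon^{-(K-2)}$. Each of these lower bounds is therefore tight up to a constant. So are the upper bounds $h_j(\mathbf x_i)\lesssim\|\theta_\lambda\|^{\alpha-1}$ and $g_{j,K-1}\lesssim\|\theta_\lambda\|$. This gives the orders of all gaps and of the top activations.

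For a sample whose class has position $2\le k\le K-1$, (A.1) gives

$$\Lambda/g_{jk}\lesssim h_j(\mathbf x_i)\lesssim\delta/g_{j,k-1}\asymp\Lambda/g_{jk}\asymp\|\theta_\lambda\|^{\alpha-1}\varepsilon^{k-1}.$$

Finally, if $\pi_j(y_i)=k<l=\pi_j(c)$, then

$$z_{ijc}=h_j(\mathbf x_i)\,(g_{jk}+\dots+g_{j,l-1})\asymp\Lambda\,\varepsilon^{1-(l-k)}.$$

The units that rank $c$ above $y_i$ contribute $O(\delta)$ in total. Summing over $j$ proves the claim about the margins. $\square$

### A.3 Supplementary material for Section 4

Let $F_{cc'}=\{j:c\succ_jc'\}$ and $N_{cc'}=|F_{cc'}|$. The rival $c'$ survives against $c$ exactly when all of $F_{cc'}$ is dropped, which has probability $p^{N_{cc'}}$. Call a profile *balanced* if $N_{cc'}=N_{c'c}$ for all $c\neq c'$. Cancelling voters against one another in this way is a standard device in voting theory (McGarvey, 1953).

Fix a ranking $\pi$, a class $c$ and a set $U\subseteq[K]\setminus\{c\}$. For $c'\in U$, let $d(c')$ be one plus the number of elements of $U$ strictly between $c$ and $c'$ in $\pi$. Define

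$$Q_c(U)=\sum_{c'\in U}p^{N_{cc'}}\log\Big(1+\frac1{d(c')}\Big).$$

Write $Q_c^\circ(U)$ for the same sum with every $N_{cc'}$ replaced by $s$. If $U$ has $u$ elements above $c$ and $u'$ below, this sum telescopes to $p^s[\log(1+u)+\log(1+u')]$.

In $P_s(\pi)$, the rivals on either side of $c$ survive together, with probability $p^s$. Since $\log(1+X+Y)\le\log(1+X)+\log(1+Y)$, this profile satisfies

$$\mathbb E\log\big(1+|S_c(R)\cap U|\big)\le Q_c^\circ(U)\le2p^s\log K.\tag{A.4}$$

The next lemma gives a nearly matching lower bound for every profile.

**Lemma A.3.** *Let $P$ be a profile of $m\ge1$ units, and let $\eta=K^2p^{m/K^3}$. There is a ranking $\pi$ with the following properties.*

*(a) For all $c$ and $U$,*

$$\mathbb E\log\big(1+|S_c(R)\cap U|\big)\ge(1-\eta)\,Q_c(U).$$

*(b) Suppose $P$ is balanced, $m=2s$ and $P\ne P_s(\pi)$. Then for some $c$, with $U=[K]\setminus\{c\}$, the right side of (a) can be increased by $qp^s\log(4/3)$.*

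*Proof.* Call an ordered triple of distinct classes *rare* if fewer than $m/K^3$ units rank the three classes in that order. There are fewer than $K^3$ ordered triples, so some unit's ranking contains no rare triple. Let $\pi$ be that ranking.

(a) Let $X$ and $Y$ count the survivors in $U$ that lie above and below $c$ in $\pi$. Since $(1+X)(1+Y)\le(1+X+Y)(1+XY)$,

$$\log(1+X+Y)\ge\log(1+X)+\log(1+Y)-XY.$$

The $t$-th nearest survivor above $c$ has $d\ge t$. Therefore

$$\log(1+X)=\sum_{t=1}^X\log\Big(1+\frac1t\Big)\ \ge\sum_{\substack{c'\in S_c(R)\cap U\\ c'\text{ above }c}}\log\Big(1+\frac1{d(c')}\Big).\tag{A.5}$$

The same holds for $Y$, and the expectations of the two right sides sum to $Q_c(U)$.

It remains to bound $\mathbb E[XY]$. Suppose $c'$ is above $c$ and $c''$ is below $c$ in $\pi$. At least $m/K^3$ units have $c'\succ_jc\succ_jc''$, and they lie in $F_{cc''}\setminus F_{cc'}$. So both rivals survive with probability at most $p^{N_{cc'}+m/K^3}$. Using $\log(1+1/d)\ge1/K$ for $d\le K-1$, we get

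$$\mathbb E[XY]\le Kp^{m/K^3}\sum_{c'\in U}p^{N_{cc'}}\le\eta\,Q_c(U).$$

(b) Name the classes by their positions in $\pi$. Suppose first that $F_{kl}=F_{k,k+1}$ and $F_{lk}=F_{l,l-1}$ for all $k<l$. Taking complements in the second identity gives $F_{kl}=F_{l-1,l}$. Hence, for all $k<l$,

$$F_{kl}=F_{k,k+1}=F_{kK}=F_{K-1,K}.$$

The $s$ units in this set use $\pi$, and the others use its reverse. This contradicts $P\ne P_s(\pi)$.

So there are a class $c$, a rival $c'$, and a neighbor $c^\circ$ of $c$ on the same side as $c'$, with $F_{cc^\circ}\neq F_{cc'}$. Both sets have size $s$, so we can pick $j\in F_{cc^\circ}\setminus F_{cc'}$. With probability $qp^s$, unit $j$ is kept and all of $F_{cc'}$ is dropped. On this event $c'$ survives and $c^\circ$ does not, so the nearest survivor on that side has $d\ge2$. Inequality (A.5) for that side then has slack at least $\log2-\log(3/2)=\log(4/3)$. $\square$

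#### A.3.1 Proof for Theorem 2

**All weights.** Let $P$ be optimal. Adding a unit to a profile cannot increase $B$. So (A.4) gives, for all $c\ne c'$,

$$W_{\min}\,p^{N_{cc'}}\log2\le B(P)\le2KW_{\max}\,p^{\lfloor m/2\rfloor}\log K.$$

Since $N_{cc'}+N_{c'c}=m$, the integer matrix $(N_{cc'}-N_{c'c})$ lies in a finite set that depends only on $K,p,M$.

This matrix is a linear function of the vector in $\mathbb N^{K!}$ that counts the units using each ranking. By Dickson's lemma, every subset of $\mathbb N^{K!}$ has finitely many coordinatewise minimal elements. Apply it to the count vectors that produce each of the finitely many matrices. It follows that $P$ contains a subprofile $P'$ with the same matrix and at most $C_1=C_1(K,p,M)$ units. The remaining units form a balanced profile $P''$, of size $2s$ say.

Suppose $s\geq1$, and let $\pi$ and $\eta=K^2p^{2s/K^3}$ be given by Lemma A.3 for $P''$. Assume $P''\ne P_s(\pi)$, and replace $P''$ by $P_s(\pi)$.

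To compare the two profiles, condition on the mask of $P'$, and let $U$ be the set of rivals of $c$ that survive the kept units of $P'$. By Lemma A.3(a), the conditional loss of class $c$ before the replacement is at least $(1-\eta)Q_c^\circ(U)$. By (A.4), it is at most $Q_c^\circ(U)$ afterwards. With probability at least $p^{C_1}$, all of $P'$ is dropped, and then Lemma A.3(b) applies. The replacement therefore decreases $B$ by at least

$$p^s\Big(W_{\min}\,q\,p^{C_1}\log\tfrac43-2\eta KW_{\max}\log K\Big).$$

This is positive once $s\ge s_0(K,p,M)$, which contradicts optimality. So either $P''=P_s(\pi)$ or $m\le C_1+2s_0$. The claim holds with $C=C_1+2s_0$, taking empty camps in the second case.

**Moderate weights.** Let $m=2s$, let $P$ be optimal, and take $\pi$ and $\eta$ from Lemma A.3. Use $U=[K]\setminus\{c\}$ for every $c$, and put $Q=\sum_cW_cQ_c(U)$ and $Q^\circ=\sum_cW_cQ^\circ_c(U)$. By (A.4),

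$$B(P)\le B(P_s(\pi))\le Q^\circ\le2KW_{\max}\,p^s\log K.\tag{A.6}$$

For this choice of $U$, the quantity $d=|\pi(c)-\pi(c')|$ is symmetric in the two classes. Orient each unordered pair so that $t=N_{cc'}-s\ge0$. Its contribution to $Q-Q^\circ$ is $p^s\log(1+1/d)$ times

$$W_cp^t+W_{c'}p^{-t}-W_c-W_{c'}=(1-p^t)\,(W_{c'}p^{-t}-W_c).$$

This expression is zero for $t=0$. For $t\ge1$ it is at least $q\omega$, where $\omega=W_{\min}(1/p-M)>0$.

Choose $m_0$ so that, for $m\ge m_0$, we have $\eta\le1/2$ and

$$2\eta KM\log K<q\min\Big\{\frac{1/p-M}{2K},\ \log\frac43\Big\}.$$

If $P$ is not balanced, then $Q\ge Q^\circ+q\omega p^s/K$, and Lemma A.3(a) gives

$$B(P)\ge(1-\eta)Q\ge Q^\circ-\eta Q^\circ+\frac{q\omega p^s}{2K}>Q^\circ.$$

If $P$ is balanced but differs from $P_s(\pi)$, then Lemma A.3(b) gives

$$B(P)\ge Q^\circ-\eta Q^\circ+W_{\min}\,qp^s\log\tfrac43>Q^\circ.$$

Both conclusions contradict (A.6). Hence $P=P_s(\pi)$.

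It remains to choose $\pi$. Rivals survive only when at least one camp is dropped entirely. Separating the cases of exactly one camp and both camps,

$$B(P_s(\pi))=\sum_cW_c\Big((p^s-p^{2s})\log\big[\pi(c)(K+1-\pi(c))\big]+p^{2s}\log K\Big).$$

So the optimal rankings are exactly the minimizers of (2). The product $k(K+1-k)$ is a strictly increasing function of the distance from position $k$ to the nearer end. The rearrangement inequality gives the last assertion. $\square$

#### A.3.2 Proof for Theorem 3

By Theorems 1 and 2, for small $\lambda$ the minimizer follows some $P_{m/2}(\pi)$. The ranking $\pi$ may depend on $\lambda$. However, it always has classes $1$ and $2$ at its ends and the classes of $\mathcal M$ in its middle.

**Margin.** In Theorem 1 we now have $D=|\pi(c)-\pi(y_i)|\ge1$ for every $c\ne y_i$. All margins are therefore positive, and in particular $\gamma^*>0$. The smallest margin has order $\Lambda$, attained by adjacent classes. Dividing by $\|\theta_\lambda\|^\alpha\asymp\Lambda\varepsilon^{-(K-2)}$ gives the claim.

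**Any depth.** By the assumption on $\mathbf x$, each $h_j(\mathbf x)$ is eventually either zero or of order $\|\theta_\lambda\|^{\alpha-1}$, with constants that may depend on $\mathbf x$ and $\bar\theta$. If no unit is active, the logits vanish. If all active units belong to one camp, the logits strictly decrease along that camp's ranking, so the prediction is class $1$ or class $2$.

Suppose both camps contain an active unit. Let $f_{(k)}$ be the logit of the class in position $k$ of $\pi$. Positions $k$ and $k+1$ are separated by gap number $k$ in one camp and by gap number $K-k$ in the other. By Theorem 1,

$$f_{(k)}-f_{(k+1)}=\|\theta_\lambda\|^\alpha\big(A_k\,\varepsilon^{K-1-k}-A_k'\,\varepsilon^{k-1}\big),\qquad A_k,A_k'\asymp1.$$

For small $\lambda$, this is negative when $k<K/2$ and positive when $k>K/2$. Every largest logit thus belongs to a class in $\mathcal M$.

**Two layers.** We show that the units with top class $1$ converge in direction to $\mathbf v_1$. The other camp is symmetric, and the table then follows from the preceding case analysis.

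Take a sequence $\lambda\to0$ along which unit $j$ has top class $1$, and hence bottom class $2$. Let $\mu=\min_{i:\,y_i=1}\mathbf b_j^\top\mathbf x_i$. By Theorem 1, $\mu\asymp\|\theta_\lambda\|$, and $0<\mathbf b_j^\top\mathbf x_i\lesssim\varepsilon\mu$ when $y_i\ge3$. By (A.1), $\sigma(\mathbf b_j^\top\mathbf x_i)\lesssim\delta/g_{j,K-1}=o(\mu)$ when $y_i=2$. So $\mathbf b_j/\mu$ is bounded, and each of its limit points $\mathbf v$ satisfies (4).

Suppose $\mathbf b_j/\mu\to\mathbf v\ne\mathbf v_1$ along a subsequence. The least-norm solution of (4) is unique, so $(1+\tau)\|\mathbf v_1\|<\|\mathbf v\|$ for some $\tau>0$. By linear independence, there is a vector $\boldsymbol\xi$ of norm $O(\varepsilon\mu)$ with

$$\boldsymbol\xi^\top\mathbf x_i=\mathbf b_j^\top\mathbf x_i\quad(y_i\ge3),\qquad\boldsymbol\xi^\top\mathbf x_i=0\quad(y_i\in\{1,2\}).$$

Replace $\mathbf b_j$ by $(1+\tau)\mu\mathbf v_1+\boldsymbol\xi$. The losses change as follows.

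- For $y_i\ge3$, the activation and the loss are unchanged.
- For $y_i=2$, the nonpositive numbers $z_{ijc}$ become zero, so the loss does not increase.
- For $y_i=1$, the new $z_{ijc}$ are at least $(1+\tau)\mu g_{j1}\ge(1+\tau)\Lambda-O(1)$, by (A.1) and (A.3). The other units contribute at least $-\Delta$. So the new loss is $O(\delta^{1+\tau})$ on masks that keep $j$, and it is unchanged on the other masks.

Thus $L$ increases by at most $O(\delta^{1+\tau})$. Meanwhile $\|\theta_\lambda\|^2$ decreases by at least a constant multiple of $\mu^2\asymp\|\theta_\lambda\|^2$. By (A.3), the regularizer decreases by at least a constant multiple of $\delta$. This contradicts the optimality of $\theta_\lambda$. Hence $\mathbf b_j/\mu\to\mathbf v_1$.

Finally, suppose $\mathbf v_1$ and $\mathbf v_2$ are linearly dependent. By (4), each is a negative multiple of the other. Then $\mathbf v_1^\top\mathbf x_i<0$ on class $2$, so those constraints are slack, and $\mathbf v_1$ lies in the span of the inputs outside class $2$. Likewise $\mathbf v_2$, and hence $\mathbf v_1$, lies in the span of the inputs outside class $1$. By linear independence, $\mathbf v_1$ lies in the span of the inputs with $y_i\ge3$. It is also orthogonal to those inputs, so $\mathbf v_1=0$. This contradicts (4). $\square$
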